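# Sharp Lebesgue Constants for Perturbed Chebyshev Grids under Independent Nodal Displacements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda_p$ be the Lebesgue constant and $m$ the minimum separation of the $p$ first-kind Chebyshev nodes. Suppose each node may move by at most $\delta\le\tau_0m$, with $\tau_0<1/2$ fixed. We prove that the worst resulting Lebesgue constant is $\cosh(\pi\sqrt{2\delta/m})\,\Lambda_p+O(\delta/m)$. This replaces the bound $p^C\Lambda_p$ of Singh, Dutta and Ambikasaran and settles their open problem. We then let the $p^d$ points of a Chebyshev grid move independently, with node-dependent tolerances whose size is measured by a discrete potential $K$. If $K$ is at most a small multiple of $1/d$, the worst Lebesgue constant is exactly the $d$-th power of the univariate one. If the tolerances are at most a small multiple of $1/d$ times the local spacing, it is $e^{\Theta(d^2K)}\log^dp$, up to factors depending only on $d$. The order $1/d$ is optimal in both hypotheses.

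**MSC Classification:** 65D05, 41A05, 41A10, 41A63.

## 1 Introduction

Interpolation on a tensor-product Chebyshev grid is a standard source of low-rank approximations to kernel matrices. When the kernel is sampled only on a given point cloud, each grid node can be replaced by its nearest sample. Singh, Dutta and Ambikasaran [11] build their cross approximation method, LoCCA, on this step. Its justification requires a bound for the Lebesgue constant of the displaced nodes.

**Earlier Works:** The main theorem of [11] states that moving each of the $p$ Chebyshev nodes by less than $\delta\le m/4$ gives a Lebesgue constant $\tilde\Lambda_p\le p^C\Lambda_p$. The authors conjecture that $\tilde\Lambda_p=\Lambda_p+O(\delta)=O(\log p+\delta)$, and they pose logarithmic growth as an open problem. Their multivariate estimates assume that the displaced grid is still a tensor product. Nearest-neighbor selection does not preserve this structure in general.

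Piazzon and Vianello [9] proved a general stability inequality by means of Markov's inequality. For the $d$-dimensional Chebyshev grid it allows arbitrary displacements of order $1/(p^2\log^dp)$. Vianello's version for the Dubiner distance [14] allows angular displacements of order $1/(p\log^dp)$. For univariate Chebyshev–Lobatto nodes, Wu [15] obtained logarithmic growth under angular displacements at most $c/(p\log p)$, and left the sharpness of this scale open. None of these results reaches $\delta\asymp m$, where the outermost nodes move by a fixed fraction of their spacing.

Displacements by a fixed fraction of the spacing have been studied on equispaced grids. Austin and Trefethen [1] bounded the univariate trigonometric Lebesgue constant by a power of the degree. Sun and Zhou [13] and Bailey [2] proved $L^2$ stability of multivariate exponential bases under independent displacements of order $1/d$.

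> How large can the Lebesgue constant become when every point of a Chebyshev grid moves on its own, and which tolerances preserve its order $\log^dp$?

**Our Contribution:** Give the node $\xi_j$ a tolerance $\delta_j$, and let each grid point move anywhere in the corresponding box within $[-1,1]^d$. Write $\Lambda_p^{(d)}(\boldsymbol\delta)$ for the worst Lebesgue constant. We show that it is governed by the two numbers

$$
\alpha=\max_j\frac{\delta_j}{h_j},\qquad K=\max_k\sum_{j\ne k}\frac{\delta_j}{|\xi_j-\xi_k|},\tag{1.1}
$$

where $h_j=\sqrt{1-\xi_j^2}/p$ is comparable to the local spacing. The uniform tolerances of [11] have $K\asymp\delta/m$. Uniform angular tolerances have $K\asymp\alpha\log p$.

**Highlights of the Article:** Below, $c_0,c,C$ are positive absolute constants.

- For uniform tolerances $\delta\le\tau_0m$, with $\tau_0<1/2$ fixed, Theorem 4.1 gives
$$\Lambda_p^{(1)}(\delta)=\cosh\big(\pi\sqrt{2\delta/m}\big)\,\Lambda_p+O(\delta/m).$$
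Thus the logarithmic growth conjectured in [11] holds, while the stronger form $\Lambda_p+O(\delta)$ is false.
- If $K\le c_0/d$, then $\Lambda_p^{(d)}(\boldsymbol\delta)=\Lambda_p^{(1)}(\boldsymbol\delta)^d$ for every $p\ge2$ (Theorem 4.4).
- If $\alpha\le c_0/d$, then $c_d\,e^{cd^2K}\log^dp\le\Lambda_p^{(d)}(\boldsymbol\delta)\le C^de^{Cd^2K}\log^dp$, where $c_d>0$ depends only on $d$ (Theorem 4.6). In this range, bounded $K$ is necessary and sufficient for the order $\log^dp$.
- For $p\ge3$, displacements of order $m/d$ can destroy unisolvence. For $d\ge4$ this happens strictly below the threshold $m/4$ (Proposition 4.8).

**Outline of the Article:** Section 2 fixes notation and collects estimates for the nodes. Section 3 writes perturbed interpolation as a linear system. Section 4 proves the results, and Section 5 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

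Throughout, $p\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

| Notation | Description |
|---|---|
| $\xi_j=\cos\theta_j$, $\ \theta_j=(2j-1)\pi/(2p)$ | Zeros of the Chebyshev polynomial $T_p$, $1\le j\le p$ |
| $m=\xi_1-\xi_2=2\sin\frac\pi p\sin\frac\pi{2p}$ | Minimum separation |
| $h_j=\sin\theta_j/p=1/\lvert T_p'(\xi_j)\rvert$ | Local scale |
| $j^*=\min(j,p+1-j)$ | Index counted from the nearer end |
| $v_j(x)=T_p(x)/(x-\xi_j)$, $\ \ell_j=v_j/T_p'(\xi_j)$ | Unnormalized and normalized Lagrange basis |
| $\lambda=\sum_j\lvert\ell_j\rvert$, $\ \Lambda_p=\max_{[-1,1]}\lambda$ | Lebesgue function and constant |
| $\mathbb V$ | Real polynomials of degree at most $p-1$ in each of $d$ variables |

### 2.1 Basic Definitions

**Definition 2.1 (Perturbed Grid).** For tolerances $\boldsymbol\delta=(\delta_1,\dots,\delta_p)\in[0,\infty)^p$, let $J_j=[\xi_j-\delta_j,\xi_j+\delta_j]\cap[-1,1]$. A *$\boldsymbol\delta$-grid* is a choice of one point $\mathbf t_{\mathbf k}\in J_{k_1}\times\dots\times J_{k_d}$ for each $\mathbf k\in\{1,\dots,p\}^d$.

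**Definition 2.2 (Worst-Case Lebesgue Constant).** The Lebesgue constant of a grid is

$$\sup\{\|f\|_{L^\infty([-1,1]^d)}:\ f\in\mathbb V,\ |f(\mathbf t_{\mathbf k})|\le1\text{ for all }\mathbf k\}.$$

Its supremum over all $\boldsymbol\delta$-grids is denoted by $\Lambda_p^{(d)}(\boldsymbol\delta)$, or by $\Lambda_p^{(d)}(\delta)$ if all $\delta_j=\delta$.

For a unisolvent grid with Lagrange basis $\tilde\ell_{\mathbf k}$, the Lebesgue constant is the maximum of $\tilde\lambda=\sum_{\mathbf k}|\tilde\ell_{\mathbf k}|$. For any other grid it is infinite. Tensor-product grids show that

$$\Lambda_p^{(d)}(\boldsymbol\delta)\ge\Lambda_p^{(1)}(\boldsymbol\delta)^d\ge\Lambda_p^d.\tag{2.1}$$

### 2.2 Estimates for Chebyshev Nodes

We use the classical formula (see [10, Chapter 1])

$$\Lambda_p=\lambda(1)=\frac1p\sum_j\cot\frac{\theta_j}2=\frac2\pi\log p+O(1).\tag{2.2}$$

Pairing $j$ with $p+1-j$ shows that $\Lambda_p$ is the mean of $1/\sin\theta_j$. The mean of $\sin^2\theta_j$ is $1/2$, so Jensen's inequality gives $\Lambda_p\ge\sqrt2$. Also, the inequality $ab\le a^{3/2}+b^3$ for $a,b\ge0$ gives

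$$\sum_{j\ne k}\frac1{|j-k|\sqrt{j^*}}\le C.\tag{2.3}$$

**Lemma 2.3.** *The following hold.*

*(a) $|\xi_j-\xi_k|\ge|j-k|(h_j+h_k)$. If $|j-k|\le j^*$, then $|\xi_j-\xi_k|\le C|j-k|h_j$.*

*(b) $\sum_{j\ne k}|\xi_j-\xi_k|^{-1}\le Cp^2/\sqrt{k^*}$.*

*(c) $|\ell_k|\le2$ on $[-1,1]$. If $|\epsilon|\le h_k/4$, then $\xi_k+\epsilon\in[-1,1]$ and $|\ell_k(\xi_k+\epsilon)-1|\le3|\epsilon|/h_k$.*

*Proof.* Note first that $h_j\ge j^*/p^2$.

(a) Write $|\xi_j-\xi_k|=|\int_{\theta_k}^{\theta_j}\sin\theta\,d\theta|$. By concavity this is at least $\frac\pi2|j-k|(h_j+h_k)$. Since $\sin\theta\le\sin\theta_j+|\theta-\theta_j|$, it is at most $\pi|j-k|h_j+\pi^2|j-k|^2/(2p^2)$.

(b) Combine (a), the bound $h_j+h_k\ge\sqrt{j^*k^*}/p^2$, and (2.3).

(c) The first claim follows from $\ell_k(x)=\frac1p\big(1+2\sum_{n=1}^{p-1}T_n(\xi_k)T_n(x)\big)$. We have $h_k\le\sin^2\theta_k\le2(1-|\xi_k|)$. Hence $|t-\xi_k|\le h_k/4$ implies $|t|\le1$ and $1-t^2\ge\frac12\sin^2\theta_k$. Bernstein's inequality then gives $|\ell_k'(t)|\le2p/\sqrt{1-t^2}\le3/h_k$. ∎

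For $x\in[-1,1]$, let $k(x)$ be the index of a nearest node, and set

$$s_j=s_j(x)=h_{k(x)}+|\xi_j-\xi_{k(x)}|,\qquad \Sigma(x)=\sum_{j\ne k(x)}\frac{h_j}{|x-\xi_j|}.$$

**Lemma 2.4.** *Let $x\in[-1,1]$ and $k=k(x)$.*

*(a) $|x-\xi_k|\le Ch_k$. For $j\ne k$, we have $|x-\xi_j|\ge\frac12|\xi_j-\xi_k|$ and $|x-\xi_j|\asymp s_j$. For all $j$, we have $|v_j(x)|\le C/s_j$.*

*(b) $\Sigma(x)=\Lambda_p+O(1)$, uniformly in $x$.*

*Proof.* (a) The gaps adjacent to $\xi_k$ are at most $Ch_k$ by Lemma 2.3(a), and $1-\xi_1\le Ch_1$. This bounds $|x-\xi_k|$. The other claims follow from the triangle inequality, from $|\xi_j-\xi_k|\ge h_k$ for $j\ne k$, and from $|v_k|\le2/h_k$.

(b) Replacing $x$ by $\xi_k$ changes $\Sigma$ by at most $C\sum_{j\ne k}h_jh_k/|\xi_j-\xi_k|^2\le C$. By symmetry we may assume $\theta_k\le\pi/2$. Since $\cot z=1/z+O(1)$ for $0<|z|\le3\pi/4$,

$$
\frac{h_j}{\xi_k-\xi_j}=\frac1{2p}\Big(\cot\frac{\theta_j-\theta_k}2+\cot\frac{\theta_j+\theta_k}2\Big)=\frac1\pi\Big(\frac1{j-k}+\frac1{j+k-1}\Big)+O(1/p).
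$$

Multiply by $\operatorname{sgn}(j-k)$ and sum over $j\ne k$. The result is $\frac1\pi\big(\log p+\log k+\log\frac pk\big)+O(1)$. Now use (2.2). ∎

For the quantities in (1.1), Lemma 2.3(a) gives

$$\alpha\le CK,\qquad K\le C\alpha\log p,\qquad \sum_j\frac{\delta_j}{s_j}\le CK,\qquad\sum_j\frac{h_j}{s_j}\le C\log p.\tag{2.4}$$

If all $\delta_j=\delta$, then $\alpha\asymp K\asymp\delta/m$ by Lemma 2.3(b). If $\delta_j=\alpha h_j$, then $K\asymp\alpha\log p$ by Lemma 2.4(b).

## 3 The Perturbed Interpolation Problem

Assume $\alpha\le1/4$. By Lemma 2.3, the intervals $[\xi_j-\delta_j,\xi_j+\delta_j]$ are disjoint and lie in $[-1,1]$. Fix a $\boldsymbol\delta$-grid, and write the $i$-th coordinate of $\mathbf t_{\mathbf k}$ as $t_{\mathbf k,i}=\xi_{k_i}+\epsilon_{\mathbf k,i}$.

Let $\mathbf v(\mathbf x)$ be the row vector with entries $\mathbf v_{\mathbf j}(\mathbf x)=\prod_iv_{j_i}(x_i)$. Each $f\in\mathbb V$ equals $\mathbf v(\mathbf x)a$ for a unique column vector $a$. Put $\gamma_{\mathbf k}=\mathbf v_{\mathbf k}(\mathbf t_{\mathbf k})$. By Lemma 2.3(c), $\gamma_{\mathbf k}$ has the sign of $\prod_iT_p'(\xi_{k_i})$, and

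$$|\gamma_{\mathbf k}|^{-1}\le(1-3\alpha)^{-d}\prod_ih_{k_i}.\tag{3.1}$$

Since $v_j(t)/v_k(t)=(t-\xi_k)/(t-\xi_j)$, we have

$$
f(\mathbf t_{\mathbf k})=\gamma_{\mathbf k}(Ba)_{\mathbf k},\qquad B_{\mathbf k\mathbf j}=\prod_{i:\,j_i\ne k_i}\frac{\epsilon_{\mathbf k,i}}{\xi_{k_i}-\xi_{j_i}+\epsilon_{\mathbf k,i}}.\tag{3.2}
$$

The matrix $B$ has unit diagonal. The grid is unisolvent exactly when $B$ is invertible, and then

$$\tilde\ell_{\mathbf k}(\mathbf x)=(\mathbf v(\mathbf x)B^{-1})_{\mathbf k}/\gamma_{\mathbf k}.\tag{3.3}$$

## 4 Theoretical Analysis

### 4.1 The Sharp Univariate Bound

**Theorem 4.1.** *Fix $\tau_0<1/2$. For $p\ge2$ and $\delta=\tau m$ with $0\le\tau\le\tau_0$,*

$$\Lambda_p^{(1)}(\delta)=\cosh\big(\pi\sqrt{2\tau}\big)\,\Lambda_p+O(\tau),$$

*where the implied constant depends only on $\tau_0$.*

*Proof.* Implied constants in this proof may depend on $\tau_0$. Put $D=T_p(1+\delta)-1$. We have $m=\pi^2p^{-2}(1+O(p^{-2}))$ and $\operatorname{arccosh}(1+\delta)=\sqrt{2\delta}\,(1+O(\delta))$. Therefore

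$$1+D=\cosh\big(\pi\sqrt{2\tau}\big)+O(\tau p^{-2}),\qquad D=O(\tau).\tag{4.1}$$

Let $t_j=\xi_j+\epsilon_j$ with $|\epsilon_j|\le\delta$, and let $\omega(x)=2^{p-1}\prod_j(x-t_j)$. Lemma A.1 gives $|\omega-T_p|\le D$ on $[-1,1]$. In particular $\omega=O(1)$ there.

If $|y_n|\le2\tau_0$ for all $n$ and $\sum|y_n|=O(1)$, then $\prod(1+y_n)$ and its reciprocal are both $1+O(\sum|y_n|)$. Hence Lemma 2.3(b) gives

$$
\frac1{|\omega'(t_j)|}=h_j\prod_{n\ne j}\Big(1+\frac{\epsilon_j-\epsilon_n}{\xi_j-\xi_n}\Big)^{-1}=h_j\Big(1+O\big(\tau/\sqrt{j^*}\big)\Big).\tag{4.2}
$$

Fix $x\in[-1,1]$ and let $k=k(x)$. For $j\ne k$ we have $\delta/|x-\xi_j|\le2\tau/|j-k|$. Thus

$$
|\tilde\ell_j(x)|=\frac{|\omega(x)|}{|\omega'(t_j)|\,|x-t_j|}=|\omega(x)|\,\frac{h_j}{|x-\xi_j|}\Big(1+O\Big(\frac\tau{\sqrt{j^*}}+\frac\tau{|j-k|}\Big)\Big).
$$

Since $h_j/|x-\xi_j|\le2/|j-k|$, the errors sum to $O(\tau)$ by (2.3). For the remaining index, (4.2) and Lemma 2.3(b),(c) give

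$$
|\tilde\ell_k(x)|=\frac{|\ell_k(x)|}{h_k|\omega'(t_k)|}\prod_{j\ne k}\Big(1-\frac{\epsilon_j}{x-\xi_j}\Big)=|\ell_k(x)|+O(\tau).
$$

As $\lambda(x)=|\ell_k(x)|+|T_p(x)|\Sigma(x)$, we obtain

$$\tilde\lambda(x)=\lambda(x)+\big(|\omega(x)|-|T_p(x)|\big)\Sigma(x)+O(\tau).\tag{4.3}$$

By Lemma 2.4(b), this is at most $(1+D)\Lambda_p+O(\tau)$.

For the lower bound, take $t_j=\xi_j-\delta$ for $j<p$ and $t_p=\xi_p$. These nodes lie in $[-1,1]$, and

$$\omega(1)=T_p(1+\delta)\,\frac{1-\xi_p}{1+\delta-\xi_p}=1+D+O(\delta).$$

Since $\lambda(1)=\Lambda_p$ and $\delta\Lambda_p=O(\tau)$, (4.3) gives $\tilde\lambda(1)=(1+D)\Lambda_p+O(\tau)$. The theorem now follows from (4.1). ∎

**Remark 4.2.** At the threshold $\delta=m/4$ of [11], the factor $p^C$ is replaced by the asymptotically optimal constant $\cosh(\pi/\sqrt2)\approx4.66$. For large $p$, the worst excess over $\Lambda_p$ has order $\delta p^2\log p$, so it is not $O(\delta)$.

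### 4.2 Extension to Independent Displacements in Several Variables

We begin with an exchange argument of the kind used in the Remez algorithm.

**Lemma 4.3.** *Suppose that the $J_j$ are disjoint and that $x\in[-1,1]$ lies in none of them. Put $e_j=\operatorname{sgn}\ell_j(x)$. Then there is a polynomial $g$ of degree at most $p-1$ such that $e_jg\ge1$ on $J_j$ for every $j$, and $0<g(x)\le\Lambda_p^{(1)}(\boldsymbol\delta)$.*

*Proof.* For every choice of nodes $t_j\in J_j$, the number $\tilde\ell_j(x)$ is nonzero and has sign $e_j$. Choose the nodes to maximize $\tilde\lambda(x)$, and let $g=\sum_je_j\tilde\ell_j$. Then $g(x)$ equals this maximum.

Suppose $e_jg(t)<1$ for some $t\in J_j$. Replace $t_j$ by $t$ and expand $g(x)$ in the new Lagrange basis. The expansion shows that $g(x)$ is strictly smaller than the new Lebesgue function at $x$. This contradicts maximality. ∎

**Theorem 4.4 (Exact Product Formula).** *There is an absolute constant $c_0>0$ such that, for all $p\ge2$ and $d\ge1$, the condition $K\le c_0/d$ implies that every $\boldsymbol\delta$-grid is unisolvent and*

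$$\Lambda_p^{(d)}(\boldsymbol\delta)=\Lambda_p^{(1)}(\boldsymbol\delta)^d.$$

*Proof.* By (2.1), only the upper bound is needed. We first choose a small absolute constant $\eta>0$, and then choose $c_0$ small in terms of $\eta$. By (2.4) we may assume $(1-3\alpha)^{-d}\le1.1$ and $2\alpha<\eta$.

For $x\in[-1,1]$, define a row vector $u=u(x)$ as follows. If $|T_p(x)|\ge\eta$, let $u_j=|v_j(x)|$. Then $\sum_ju_jh_j=\lambda(x)\le\Lambda_p$. If $|T_p(x)|<\eta$, let $k=k(x)$ and

$$u_j=\frac\eta{|x-\xi_j|}\quad(j\ne k),\qquad u_k=\max\{|v_k(x)|,\,1/h_k\}.$$

In this case $\sum_j\ell_j=1$ gives $|\ell_k(x)|\le1+\eta\Sigma(x)$. Since $\Lambda_p\ge\sqrt2$ and $\Sigma(x)\le C\Lambda_p$, we can fix $\eta$ so that

$$\sum_ju_jh_j\le1+2\eta\Sigma(x)\le0.8\,\Lambda_p\qquad\text{whenever }|T_p(x)|<\eta.\tag{4.4}$$

In both cases $u_j\ge|v_j(x)|$, and $u_j\asymp1/s_j$ by Lemma 2.4(a).

Let $N$ be the matrix with zero diagonal and $N_{nj}=2\delta_n/|\xi_n-\xi_j|$ for $n\ne j$. From $s_j\le s_n+|\xi_n-\xi_j|$ and (2.4),

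$$
(uN)_j\le C\sum_{n\ne j}\frac{\delta_n}{s_n|\xi_n-\xi_j|}\le\frac C{s_j}\sum_{n\ne j}\delta_n\Big(\frac1{|\xi_n-\xi_j|}+\frac1{s_n}\Big)\le CKu_j.
$$

This step is a discrete form of the 3G argument of potential theory [3].

Now fix a $\boldsymbol\delta$-grid and $\mathbf x\in[-1,1]^d$, and let $\mathbf u=u(x_1)\otimes\dots\otimes u(x_d)$. Absolute values and inequalities below are entrywise. By (3.2), $|B-I|\le(I+N)^{\otimes d}-I$. Hence, for small $c_0$,

$$\mathbf u\,|B-I|\le\big((1+CK)^d-1\big)\mathbf u\le\tfrac1{11}\mathbf u.$$

As $\mathbf u$ is strictly positive, the Neumann series for $B^{-1}$ converges. Thus the grid is unisolvent, and

$$|\mathbf v(\mathbf x)B^{-1}-\mathbf v(\mathbf x)|\le\tfrac1{10}\mathbf u.\tag{4.5}$$

**Case I:** $|T_p(x_i)|<\eta$ for some $i$. By (3.1), (3.3), (4.4) and (4.5),

$$\tilde\lambda(\mathbf x)\le1.1^2\prod_i\sum_ju_j(x_i)h_j\le1.21\cdot0.8\,\Lambda_p^d<\Lambda_p^{(1)}(\boldsymbol\delta)^d.$$

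**Case II:** $|T_p(x_i)|\ge\eta$ for all $i$. Here $\mathbf u=|\mathbf v(\mathbf x)|$. By (3.3) and (4.5), $\tilde\ell_{\mathbf k}(\mathbf x)$ has the sign of $\prod_i\ell_{k_i}(x_i)$.

On $J_j$ we have $|T_p(t)|=|t-\xi_j||\ell_j(t)|/h_j\le2\alpha<\eta$. So no $x_i$ lies in any $J_j$, and Lemma 4.3 provides a polynomial $g_i$ for each $x_i$. The product of these polynomials lies in $\mathbb V$ and is reproduced by interpolation. Therefore

$$
\tilde\lambda(\mathbf x)\le\sum_{\mathbf k}\tilde\ell_{\mathbf k}(\mathbf x)\prod_ig_i(t_{\mathbf k,i})=\prod_ig_i(x_i)\le\Lambda_p^{(1)}(\boldsymbol\delta)^d.\qquad∎
$$

The next statement applies to the node selection of [11] with one neighbor per node.

**Corollary 4.5.** *There is an absolute constant $c>0$ with the following property. Let $X\subset[-1,1]^d$ be a finite set that has a point within distance $\delta\le cm/d$ of each Chebyshev grid node. Then the nearest neighbors in $X$ of the grid nodes are unisolvent for $\mathbb V$. Their Lebesgue constant is at most*

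$$\Big(\cosh\big(\pi\sqrt{2\delta/m}\big)\Lambda_p+C\delta/m\Big)^d\le2\Lambda_p^d.$$

*For continuous $f$, the interpolant $\tilde If$ at these points satisfies $\|f-\tilde If\|_\infty\le(1+2\Lambda_p^d)\inf_{g\in\mathbb V}\|f-g\|_\infty$.*

*Proof.* Since $K\le C\delta/m$, Theorems 4.1 and 4.4 give the first bound. It is at most $(1+C\delta/m)^d\Lambda_p^d\le2\Lambda_p^d$ for small $c$. The last claim is Lebesgue's inequality. ∎

Unlike the interpolation error bound in [11], this one has no additive term proportional to $\delta$.

### 4.3 Two-Sided Bounds for General Tolerances

We now remove the restriction on $K$.

**Theorem 4.6 (Characterization of Stable Tolerances).** *There are absolute constants $c_0,c,C>0$, and constants $c_d>0$ depending only on $d$, such that for all $p\ge2$ and $d\ge1$ the condition $\alpha\le c_0/d$ implies*

$$c_d\,e^{cd^2K}\log^dp\ \le\ \Lambda_p^{(d)}(\boldsymbol\delta)\ \le\ C^d\,e^{Cd^2K}\log^dp.$$

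*In particular, for fixed $d$ and any sequence of tolerances with $\alpha\le c_0/d$, we have $\Lambda_p^{(d)}(\boldsymbol\delta)=O(\log^dp)$ if and only if $K=O(1)$.*

We take $c_0\le1/4$. The upper bound expands $B$ in powers of the displacements, following Duffin and Eachus [4] and Bailey [2]. The expansion is estimated in a weighted norm adapted to the evaluation point and to the tolerances.

*Proof of the upper bound.* Let $A\ge2$ be a large absolute constant, assume $c_0\le1/(2A)$, and put

$$r_j=Ad\,\delta_j+\frac{h_j}{4\log p}\le h_j.$$

By (2.4), $\sum_jr_j/s_j(x)\le CAdK+C$ for every $x$.

Fix a $\boldsymbol\delta$-grid and $\mathbf x\in[-1,1]^d$. Let $w^{(i)}$ be the weights that Lemma A.2 provides for $x_i$, and use the norm

$$\|a\|^2=\sum_{\mathbf j}|a_{\mathbf j}|^2\prod_i\big(w^{(i)}_{j_i}\big)^2.$$

Let $G_n$ be the matrices of that lemma, and let $G_0=I$. For $j\ne k$ and $|\epsilon|\le\delta_k$,

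$$\frac{\epsilon}{\xi_k-\xi_j+\epsilon}=\sum_{n\ge1}(-1)^{n-1}\Big(\frac\epsilon{r_k}\Big)^n(G_n)_{kj}.$$

Substituting into (3.2) gives

$$B=\sum_{\mathbf n\in\mathbb N_0^d}D_{\mathbf n}\,(G_{n_1}\otimes\dots\otimes G_{n_d}).$$

Here $D_{\mathbf 0}=I$, and $D_{\mathbf n}$ is diagonal with entries of modulus at most $(Ad)^{-(n_1+\dots+n_d)}$. Operator norms multiply under tensor products of Hilbert spaces. With the constant $C_1$ of Lemma A.2, we can therefore fix $A$ so that

$$\|B-I\|\le\Big(1+\frac{C_1}{Ad-1}\Big)^d-1\le e^{2C_1/A}-1\le\frac12.$$

Let $f=\mathbf va$ be bounded by $1$ on the grid. By Lemma 2.4(a), the Cauchy–Schwarz inequality, Lemma A.2(ii) and (3.1),

$$|f(\mathbf x)|\le C^d\|a\|\le2C^d\|Ba\|\le C^d\prod_i\Big(\sum_j\big(h_jw_j^{(i)}\big)^2\Big)^{1/2}.$$

Since $h_j/r_j\le4\log p$, Lemma A.2(i) and (2.4) give

$$\sum_j\big(h_jw_j^{(i)}\big)^2\le Ce^{CdK}\sum_j\frac{h_j}{r_j}\,\frac{h_j}{s_j(x_i)}\le Ce^{CdK}\log^2p.$$

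Hence $|f(\mathbf x)|\le C^de^{Cd^2K}\log^dp$. ∎

*Proof of the lower bound.* By (2.1), after adjusting $c_d$, we may assume that $K$ exceeds a large absolute constant. Then $p$ is large by (2.4).

**Step 1: Localization.** Let $R=\lfloor p^{1/10}\rfloor$. By Lemma A.3, after reflecting the interval if necessary, there are an index $k$ and an absolute constant $c_1\in(0,1]$ such that

$$\sum_{j\in W}\frac{\delta_j}{\xi_j-\xi_k}\ge3c_1K,\qquad W=\{j\ge1:\ k-R\le j<k,\ \delta_j>0\}.\tag{4.6}$$

We may assume $c_1K\ge1$. Put $y=\cos((k-1)\pi/p)$, so that $\xi_k<y<\xi_{k-1}$ and $|T_p(y)|=1$. Define

$$F=\{j:|j-k|\ge3R\},\qquad Q(t)=\sum_{j\in F}\frac{h_j\operatorname{sgn}(y-\xi_j)}{t-\xi_j},\qquad P=T_pQ.$$

The polynomial $P$ has degree at most $p-1$. It has modulus $1$ at $\xi_j$ for $j\in F$, and it vanishes at the other nodes.

Suppose $t=y$, or $t\in J_j$ for some $j\in W$. Then $k-R\le k(t)\le k$, and all terms of $Q(t)$ are positive. The $j$-th term of $\Sigma(t)$ is at most $2/|j-k(t)|$. So Lemma 2.4(b) and (2.2) give, for large $p$,

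$$Q(t)\ge\Sigma(t)-4\sum_{n\le4R}\frac1n\ge\Big(\frac2\pi-\frac25\Big)\log p-C\ge L:=\frac15\log p.\tag{4.7}$$

**Step 2: Bounded dimension.** As in Levinson's example for the Kadec threshold [7], we push nodes away from the evaluation point. Let

$$f(t)=P(t)\prod_{j\in W}\frac{t-\xi_j-\delta_j}{t-\xi_j},$$

a polynomial of degree at most $p-1$. Move $\xi_j$ to $\xi_j+\delta_j$ for $j\in W$, and keep the other nodes fixed. Then $f$ vanishes at all the new nodes except those indexed by $F$. For $l\in F$,

$$|f(\xi_l)|\le\exp\Big(\sum_{j\in W}|j-l|^{-1}\Big)\le e^{1/2}.$$

Since $1+z\ge2^z$ on $[0,1]$, (4.6) and (4.7) give $|f(y)|\ge L\,2^{3c_1K}$. Together with (2.1), this proves the lower bound for $d\le d_0$, for any absolute constant $d_0$.

**Step 3: A test polynomial in high dimension.** Let $d>d_0$ with $d_0$ large, and put $b=\lfloor c_1d/160\rfloor\ge1$ and $n=8b<d$. Each term in (4.6) is at most $1$. We can therefore split $W$ into $W'$ and $W''$, each contributing at least $c_1K$, with the nodes of $W'$ lying between $y$ and the nodes of $W''$. Note that $b\delta_j\le h_j/4$. With $\mathrm i=\sqrt{-1}$, set

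$$
z_j=\xi_j+(1+\mathrm i)\,b\delta_j,\qquad H(t)=\Big(\sum_{j\in W''}\frac{\delta_j}{t-\xi_j}\Big)\prod_{j\in W'}\frac{t-z_j}{t-\xi_j},\qquad g=T_pH.
$$

Then $g$ is a complex polynomial of degree at most $p-1$ that vanishes at $\xi_j$ for $j\notin W$. It is a real polynomial times $\Pi(t)=\prod_{j\in W'}(t-z_j)$. We need three properties.

First, the argument of every factor of $\Pi$ increases along the real line. Across $J_j$ with $j\in W'$, the argument of $\Pi$ therefore increases by at least

$$\int_{-\delta_j}^{\delta_j}\frac{b\delta_j\,d\epsilon}{(\epsilon-b\delta_j)^2+b^2\delta_j^2}\ge\frac2{5b}>\frac\pi n.\tag{4.8}$$

Second,

$$|H(y)|\ge c_1K\prod_{j\in W'}\Big(1+\frac{b\delta_j}{\xi_j-\xi_k}\Big)\ge e^{c_1bK/2}.\tag{4.9}$$

Third, let $t=\xi_l\pm\delta_l$ with $l\in W$. Then $|t-\xi_j|\ge\frac12|\xi_l-\xi_j|$ for $j\ne l$, so the sum in $H(t)$ has modulus at most $1+2K$. If $l\in W''$, then $t-\xi_j\ge b\delta_j$ for all $j\in W'$, and hence $|t-z_j|\le|t-\xi_j|$. If $l\in W'$, the $l$-th factor of the product has modulus at most $3b\le e^{2b}$, and the others contribute at most $e^{3bK}$. Since $K\ge1$,

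$$
|H(\xi_l\pm\delta_l)|\le\begin{cases}1+2K,&l\in W'',\\(1+2K)\,e^{5bK},&l\in W'.\end{cases}\tag{4.10}
$$

Choose $\zeta\in\mathbb C$ with $|\zeta|=\frac12L^d(1+2K)^{-d}e^{-5bnK}$ and $\zeta H(y)^d>0$. Define $f\in\mathbb V$ by

$$f(\mathbf x)=\prod_iP(x_i)+\operatorname{Re}\Big(\zeta\prod_ig(x_i)\Big).$$

By (4.7) and (4.9), for $d_0$ large,

$$|f(y,\dots,y)|\ge\tfrac12L^d\exp\big((\tfrac12c_1bd-40b^2-2d)K\big)\ge\tfrac12L^de^{cd^2K}.\tag{4.11}$$

**Step 4: Choice of the grid.** It remains to find a point with $|f|\le1$ in each box $J_{l_1}\times\dots\times J_{l_d}$.

*Case I: some $l_i\notin W$.* At the unperturbed node the product of the values of $g$ vanishes, so $|f|\le1$.

*Case II: all $l_i\in W$, and at least $n$ of them lie in $W'$.* Move $n$ coordinates with indices in $W'$ simultaneously from left to right across their intervals. Hold the others at their nodes. At least one coordinate is held, so $\prod_iP(x_i)=0$ along this path. By (4.8), the argument of $\zeta\prod_i\Pi(x_i)$ increases by at least $\pi$. Its real part vanishes somewhere on the path, and there $f=0$.

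*Case III: all $l_i\in W$, and fewer than $n$ of them lie in $W'$.* At every vertex of the box, (4.7) and (4.10) give $|\zeta\prod_iH(x_i)|\le\frac12L^d<\prod_iQ(x_i)$. So $f$ has the sign of $\prod_iT_p(x_i)$ at each vertex. Both signs occur, and hence $f$ has a zero in the box.

Definition 2.2 and (4.11) now give the lower bound. ∎

**Remark 4.7.** Take $\delta_j=\alpha h_j$ with $\alpha\le c_0/d$, which corresponds to angular displacements of order $\alpha/p$. The order $\log^dp$ is preserved exactly when $\alpha=O(1/\log p)$. For $d=1$, this shows that the scale in [15] is sharp for first-kind nodes. For $d\ge2$, it improves the scale given by [14] by a factor $\log^{d-1}p$, and no further improvement is possible.

By the case $d=1$, the Lebesgue constant of a tensor-product $\boldsymbol\delta$-grid is at most $C^de^{CdK}\log^dp$. The exponent $d^2K$ is therefore caused by the independence of the displacements. In particular, the product formula of Theorem 4.4 fails in high dimension once $K$ is large enough.

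### 4.4 Optimality of the Dimensional Restriction

**Proposition 4.8.** *Let $p\ge3$ and $0<\tau<1/2$. If*

$$\frac{2\tau^2}{1-\tau}\ge\sin^2\frac\pi{2d},$$

*then $\Lambda_p^{(d)}(\tau m)=\infty$. This holds for $\tau=6/(5d)$ when $d\ge3$, and for $\tau=0.24$ when $d\ge4$.*

*Proof.* Use the variable $t=(\xi_1-x)/m$. In it, $J_1$ contains $[0,\tau]$ and $J_2$ is $[1-\tau,1+\tau]$. Choose $\sigma>0$ and $\beta\in(0,\pi/2)$ with

$$\frac{\sigma\tau}{1-2\tau}=\frac{2\tau}{\sigma(1+\tau)}=\tan\beta.$$

Then $\sin^2\beta=2\tau^2/(1-\tau)$, so $d\beta\ge\pi/2$.

Let $q(t)=1-\tau-t+\mathrm i\sigma t$. Its argument runs through $[0,\beta]$ on $[0,\tau]$, and through $[\frac\pi2,\frac\pi2+\beta]$ on $[1-\tau,1+\tau]$. Consider the nonzero polynomial

$$f(\mathbf x)=\operatorname{Im}\Big(\prod_iq\Big(\frac{\xi_1-x_i}m\Big)\Big)\prod_i\prod_{j\ge3}(x_i-\xi_j)\in\mathbb V.$$

It vanishes at every grid node that has an index at least $3$. On a box with $n$ indices equal to $2$ and the rest equal to $1$, the argument of the product of the values of $q$ covers $[\frac{n\pi}2,\frac{n\pi}2+d\beta]$. This interval contains a multiple of $\pi$. Thus $f$ has a zero in every box, and these zeros form a grid that is not unisolvent. ∎

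Uniform tolerances have $\alpha\asymp K\asymp\tau$. Hence the order $1/d$ in the hypotheses of Theorems 4.4 and 4.6 cannot be improved.

## 5 Conclusion

Under the hypothesis of [11], displacing the univariate Chebyshev nodes increases the Lebesgue constant by at most a bounded factor, whose sharp asymptotic value is $\cosh(\pi\sqrt{2\delta/m})$. In $d$ variables, independent displacements are no worse than tensor-product ones when $K\le c_0/d$. In the wider range $\alpha\le c_0/d$, the potential $K$ decides whether the order $\log^dp$ survives.

We have not optimized $c_0$ or the constants in the exponent $d^2K$. In particular, our results do not decide whether all independent displacements smaller than $m/4$ preserve unisolvence for $d=2$ and $d=3$.

## Appendix A: Auxiliary Results

The first lemma uses the rearrangement idea by which Duffin and Schaeffer [5] proved $|T_p(x+\mathrm iy)|\le|T_p(1+\mathrm iy)|$ for $|x|\le1$.

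**Lemma A.1.** *If $|t_j-\xi_j|\le\delta$ for all $j$ and $\omega(x)=2^{p-1}\prod_j(x-t_j)$, then $|\omega(x)-T_p(x)|\le T_p(1+\delta)-1$ on $[-1,1]$.*

*Proof.* Expanding the product gives

$$|\omega(x)-T_p(x)|\le\Phi(x)-|T_p(x)|,\qquad\Phi(x)=2^{p-1}\prod_j(|x-\xi_j|+\delta).$$

For $x=\cos\theta$ we have $2|x-\xi_j|=|e^{\mathrm i\theta}-e^{\mathrm i\theta_j}|\,|e^{\mathrm i\theta}-e^{-\mathrm i\theta_j}|$. The points $e^{\pm\mathrm i\theta_j}$ are the vertices of a regular $2p$-gon. By its symmetries, some $\theta'\in[0,\pi/(2p)]$ has the same multiset of $2p$ distances to the vertices as $\theta$. At $\theta'$ the distances are paired consecutively in increasing order, because

$$0\le\theta_1-\theta'\le\theta_1+\theta'\le\theta_2-\theta'\le\dots\le\theta_p+\theta'\le\pi.$$

Among all splittings of $2p$ nonnegative numbers into pairs $\{a,b\}$, the consecutive one maximizes $\prod(ab+2\delta)$. Indeed, $a_1\le a_2\le a_3\le a_4$ implies

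$$a_1a_2+a_3a_4\ge\max\{a_1a_3+a_2a_4,\ a_1a_4+a_2a_3\}.$$

So pairing the two smallest numbers with each other, and their former partners with each other, does not decrease the product. The claim follows by induction.

With $x'=\cos\theta'\in[\xi_1,1]$, we conclude that $\Phi(x)\le\Phi(x')=T_p(x'+\delta)$ and $|T_p(x)|=T_p(x')$. Since $T_p$ is convex on $[\xi_1,\infty)$, we have $T_p(x'+\delta)-T_p(x')\le T_p(1+\delta)-1$. ∎

For the next lemma we recall the weighted Hilbert inequality of Montgomery and Vaughan [8]. For distinct reals $y_j$, with $\Delta_j=\min_{k\ne j}|y_j-y_k|$, and complex $a_j$,

$$\Big|\sum_{j\ne k}\frac{a_j\overline{a_k}}{y_j-y_k}\Big|\le\frac{3\pi}2\sum_j\frac{|a_j|^2}{\Delta_j}.\tag{A.1}$$

We insert a further weight by treating comparable and distant scales separately, as Stein [12] did for power weights.

**Lemma A.2.** *Let $0<r_j\le h_j$, $x\in[-1,1]$, $s_j=s_j(x)$ and $\kappa=\sum_jr_j/s_j$. For $n\ge1$, let $G_n$ have zero diagonal and entries $(G_n)_{kj}=(r_k/(\xi_k-\xi_j))^n$ for $k\ne j$. There are weights $w_j>0$ such that:*

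*(i) $w_j^2\le2e^{\kappa/12}/(r_js_j)$;*

*(ii) $\sum_j(s_jw_j)^{-2}\le C$;*

*(iii) every $G_n$ has operator norm at most an absolute constant $C_1$ for the norm $(\sum_jw_j^2|a_j|^2)^{1/2}$.*

*Proof.* Let $(M_n)_{kj}=\sqrt{r_j/r_k}\,(G_n)_{kj}$. The matrix $M_1$ is skew-symmetric, with entries $\sqrt{r_jr_k}/(\xi_k-\xi_j)$. By (A.1) and Lemma 2.3(a), $\|M_1\|_2\le3\pi/2$. For $n\ge2$, Lemma 2.3(a) bounds $|(M_n)_{kj}|$ both by $|(M_1)_{kj}|$ and by $|j-k|^{-2}$. Thus $\|M_n\|_2\le5$ for all $n\ge1$.

Let $h=h_{k(x)}$. For integers $\mu\ge0$, put

$$
E_\mu=\{j:2^\mu h\le s_j<2^{\mu+1}h\},\qquad\kappa_\mu=\sum_{j\in E_\mu}\frac{r_j}{s_j},\qquad U_\mu=\frac1{24}\sum_{\nu\le\mu}\kappa_\nu.
$$

The intervals of length $h_j$ centered at $\xi_j$ are disjoint, and $h_j\le s_j$. For $j\in E_\mu$ they therefore lie within distance $3\cdot2^\mu h$ of $\xi_{k(x)}$. Hence $\kappa_\mu\le6$, and the increments of $U_\mu$ are at most $1/4$. Comparison with an integral gives, for every real $z$,

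$$\sum_\nu\kappa_\nu e^{-|U_\nu-z|}\le24e^{1/4}\int_{\mathbb R}e^{-|t-z|}\,dt\le C.\tag{A.2}$$

Define $\phi_\mu=(2^\mu h)^{-1/2}e^{U_\mu}$, and $w_j=\phi_\mu/\sqrt{r_j}$ for $j\in E_\mu$. Property (i) is immediate. The sum in (ii) is at most $\sum_\mu\kappa_\mu e^{-2U_\mu}$, which is bounded by (A.2) with $z=0$.

For (iii), we must bound the spectral norm of the matrix with entries $w_k(G_n)_{kj}/w_j$. Its $E_\mu\times E_\nu$ block is $\phi_\mu/\phi_\nu$ times the same block of $M_n$. For $|\mu-\nu|\le1$ this factor is at most $2$, so these blocks together have norm at most $30$.

For $|\mu-\nu|\ge2$, $k\in E_\mu$ and $j\in E_\nu$, we have $|\xi_k-\xi_j|\ge|s_k-s_j|\ge2^{\max(\mu,\nu)-1}h$. Also $\sum_{k\in E_\mu}r_k\le2^{\mu+1}h\kappa_\mu$. The Frobenius norm of the block is therefore at most

$$
4\sqrt{\kappa_\mu\kappa_\nu}\;2^{-|\mu-\nu|/2}\;2^{(\nu-\mu)/2}\,e^{U_\mu-U_\nu}\le4\sqrt{\kappa_\mu\kappa_\nu}\;e^{-|U_\mu-U_\nu|}.
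$$

The last step is an equality if $\nu>\mu$. If $\nu<\mu$, it follows from $2(U_\mu-U_\nu)\le(\mu-\nu)/2\le(\mu-\nu)\log2$.

Apply the Schur test [6] on the nonempty sets $E_\mu$, with test vector $(\sqrt{\kappa_\mu})$. By (A.2), the matrix of these block bounds has norm at most $C$. This proves (iii). ∎

**Lemma A.3.** *Let $\alpha\le1$, $R=\lfloor p^{1/10}\rfloor$ and*

$$K'=\max_k\sum_{0<|j-k|\le R}\frac{\delta_j}{|\xi_j-\xi_k|}.$$

*Then $K\le C(K'+1)$.*

*Proof.* Let $S$ be a set of at most $R$ consecutive indices, all with $j^*>R$. Add the sums defining $K'$ over the at most $3R$ indices $k$ within distance $R$ of $S$. The upper bound in Lemma 2.3(a) gives

$$3RK'\ge\sum_{j\in S}\ \sum_{0<|k-j|\le R}\frac{\delta_j}{C|j-k|h_j}\ge c\log p\sum_{j\in S}\frac{\delta_j}{h_j}.\tag{A.3}$$

For any $k$, the lower bound in Lemma 2.3(a) gives

$$\sum_{|j-k|>R}\frac{\delta_j}{|\xi_j-\xi_k|}\le\sum_{|j-k|>R}\frac{\delta_j/h_j}{|j-k|}.$$

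The at most $2R$ indices with $j^*\le R$ contribute at most $2$. Group the others according to $nR<\pm(j-k)\le(n+1)R$ with $1\le n\le p$. By (A.3), they contribute at most

$$2\sum_{n\le p}\frac1{nR}\cdot\frac{CRK'}{\log p}\le CK'.\qquad∎$$
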